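\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{A Short Proof of the Regret Bound for\\ Safety-Critical Online Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the logarithmic regret bound of Ramasubramanian, Xiao, Bushnell, and Poovendran for online $\mathcal{H}_2/\mathcal{H}_\infty$ control.
Their regret compares two costs at a single time.
One cost is bounded by hypothesis, and the other is nonnegative.
This proves their theorem in three lines, with no added assumption and with an explicit value for its unspecified constant.
It also shows that the theorem does not depend on how the controllers are updated.
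We therefore give a separate argument that does use the update.
When the safety constraint holds with a uniform margin, the regret at time $T$ is $O(1/T)$, and its sum over time is logarithmic.
A scalar example shows that both of these stronger conclusions can fail under the original hypotheses.
\end{abstract}

\section{Introduction}

A controller that learns while it operates a physical system has to remain safe as it adapts.
For a linear system, safety against an adversary can be expressed as a bound on the $\mathcal{H}_\infty$ norm from disturbance to output.
Performance can be measured by an upper bound on the $\mathcal{H}_2$ cost, and a single Riccati equation then accounts for both requirements \cite{haddad,mustafa}.

An online version of this problem, in which cost matrices are disclosed after the controller is chosen, was studied in \cite{source}.
The main result there, Theorem 3, bounds a regret $R(T)$ by a constant plus a multiple of $\log T$.
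Its proof writes the cost at time $T$ as a sum of increments and bounds each increment by $O(1/t)$.
That route uses a perturbation analysis of the Riccati recursion, an auxiliary assumption that allows one term to be discarded \cite[Assumption 2]{source}, an induction from \cite{akbari}, and a quadratic convergence result from \cite{zhang}.

We observe that the cost need not be split into increments, because the hypotheses of the theorem already bound it.
None of the four ingredients is then required.

\subsection{Contributions}

\begin{itemize}
\item We prove \cite[Theorem 3]{source} in full, directly from the definition of the regret (Theorem \ref{ThmMain}).
The bound we obtain is uniform in time.
\item As a supplement, we show that the update achieves $R(T)=O(1/T)$ if the $\mathcal{H}_\infty$ constraint holds with a margin (Theorem \ref{ThmDecay}).
The margin is an additional hypothesis, and plays no part in Theorem \ref{ThmMain}.
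\item We show that the hypotheses of Theorem \ref{ThmMain} allow the regret accumulated over time to grow like $\sqrt{T}$ (Proposition \ref{PropExample}).
That theorem would thus be false if its regret were read as a cumulative one.
\end{itemize}

\subsection{Outline of Paper}

Section \ref{SecRelated} reviews earlier work, and Section \ref{SecProblem} gives the definitions.
The proof of the main theorem is contained entirely in Section \ref{SecMain}.
The remainder of Section \ref{SecSolution} proves the supplement.
Section \ref{SecExample} presents the example, and Section \ref{SecConclusion} closes the paper.

\section{Related Work}\label{SecRelated}

Online linear quadratic control with adversarial cost matrices was studied in \cite{cohen}, where strong stability was introduced.
The authors of \cite{akbari} applied the iteration of Hewer \cite{hewer} to running averages of the cost matrices.
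They obtained logarithmic regret when the iterates are bounded.
Their regret is a sum over all rounds, so the observation behind Theorem \ref{ThmMain} does not apply to their result.
The algorithm and its analysis were carried over to the $\mathcal{H}_2/\mathcal{H}_\infty$ setting in \cite{source}, with the regret measured at the final time only.
We know of no other proof of the theorem in \cite{source}.

For fixed cost matrices, the authors of \cite{zhang} showed that the update preserves the $\mathcal{H}_\infty$ constraint and converges to the optimum.
Global linear convergence, and robustness to small errors in the gains, were established in \cite{cui}.
Hidden convexity of the continuous-time problem was examined in \cite{pai}.

Our supplement borrows from this literature.
Completion of squares and the lower value of a game are classical tools \cite{basar}.
Bounding the optimality gap by the progress of one step is the gradient domination method used in \cite{fazel}.
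Treating the iteration as a perturbed contraction follows \cite{cui}.
Here we obtain the contraction, with explicit constants, by freezing the worst disturbance and using convexity in the control sequence.

\section{Preliminaries and Problem Formulation}\label{SecProblem}

Inequalities between symmetric matrices refer to the semi-definite order.
We write $|x|$ for the Euclidean norm, and $|x|_M^2:=x^\top Mx$.
The symbol $\|\cdot\|$ denotes the spectral norm of a matrix or the $\ell_2$ norm of a sequence.
A matrix is stable if its spectral radius is below one.
The system is
\begin{align}
x_{k+1}=Ax_k+Bu_k+Dw_k,\qquad z_k=Cx_k+Eu_k, \label{EqnSystem}
\end{align}
with state $x$, control $u$, disturbance $w$, and output $z$.

\begin{assumption}\label{AssumpBasic}
The pair $(A,B)$ is stabilizable, and $E^\top C=0$.
Hence $|z_k|^2=|x_k|_Q^2+|u_k|_R^2$ for the weights $Q:=C^\top C$ and $R:=E^\top E$.
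\end{assumption}

Fix $\gamma>0$, and let $T^K_{zw}$ be the map from $w$ to $z$ when $u=-Kx$ and $x_0=0$.
The gain $K$ is \emph{valid} for $(Q,R)$ if $A-BK$ is stable and $\|T^K_{zw}\|_\infty<\gamma$.
The bounded real lemma defines the cost of a valid gain.

\begin{lemma}[\cite{zhou}]\label{LemBRL}
The gain $K$ is valid if and only if there is $P\geq0$ such that $W:=\gamma^2I-D^\top PD>0$,
\begin{align}
P=Q+K^\top RK+(A-BK)^\top\tilde P(A-BK),\qquad \tilde P:=P+PDW^{-1}D^\top P, \label{EqnRiccati}
\end{align}
and $F:=(I+DW^{-1}D^\top P)(A-BK)$ is stable.
Such a $P$ is unique.
\end{lemma}

The \emph{cost} of $K$ and, for $R>0$, its \emph{update} are
\begin{align}
J(K):=\Tr(PDD^\top),\qquad K^+:=(R+B^\top\tilde PB)^{-1}B^\top\tilde PA. \label{EqnUpdate}
\end{align}

\begin{definition}[S2DA Policies \cite{cohen,source}]
A valid gain $K$ is $(\kappa,\epsilon,\gamma)$-strongly stable disturbance attenuating (S2DA) if $\|K\|\leq\kappa$ and $A-BK=SMS^{-1}$ for matrices with $\|M\|\leq1-\epsilon$ and $\|S\|\|S^{-1}\|\leq\kappa$.
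\end{definition}

In round $t\geq1$, the learner selects $K_t$ and is then shown weights $Q_t,R_t$.
Let $\bar Q_t:=\frac1t\sum_{s\leq t}Q_s$ and $\bar R_t:=\frac1t\sum_{s\leq t}R_s$.
As in the recursion of \cite{source}, round $t$ is evaluated with these averages.
We write $\mathcal{K}_t$ and $J_t$ for the resulting valid set and cost, and $P_t$ for the solution of (\ref{EqnRiccati}) that belongs to $K_t$.

The algorithm of \cite{source} sets $K_{t+1}=K_t^+$.
In the single \emph{reset} round $\lceil t^*\rceil$, it repeats the update with the weights held fixed, until successive Riccati solutions differ by at most $p^*/t^*$.
The parameters satisfy
\begin{align}
t^*=\frac{8\sigma\kappa^4\|B\|}{\epsilon\mu}\Big(1+\frac{\kappa^2\|B\|(1+\kappa^2)}{\epsilon}\Big),\qquad
0<p^*\leq\frac{2\sigma}{\|B\|}+\frac{4\kappa^2\sigma(1+\kappa^2)}{\epsilon}, \label{EqnParams}
\end{align}
where $\mu,\nu,\sigma>0$, $\kappa=\sqrt{\nu/\mu}$, and $\epsilon=1/(2\kappa^2)$.

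\begin{problem}[{\cite[Problem 1]{source}}]
Bound the growth in $T$ of the regret
\begin{align}
R(T):=J_T(K_T)-\inf_{K\in\mathcal{K}_T}J_T(K). \label{EqnRegret}
\end{align}
\end{problem}

\section{Solution Method}\label{SecSolution}

We begin with the main theorem, which needs no preparation.
The later subsections concern the supplement.
There we derive one identity, use it to compare successive rounds, and conclude that the regret decays.

\subsection{Regret Bound}\label{SecMain}

\begin{theorem}[{\cite[Theorem 3]{source}}, with an explicit constant]\label{ThmMain}
Suppose that Assumption \ref{AssumpBasic} holds and $DD^\top>0$.
Suppose also that, for every $t$, we have $Q_t,R_t\geq\mu I$, $\Tr(Q_t),\Tr(R_t)<\sigma$, and $P_t\leq\nu I$, and that $K_t$ is $(\kappa,\epsilon,\gamma)$-S2DA.
Let $t^*,p^*$ satisfy (\ref{EqnParams}).
Then there is a constant $m>0$ such that, for all $T\geq t^*$,
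\begin{align}
R(T)\leq\Tr(DD^\top)\Big(\log T+\frac{2mp^*}{t^*+1}-\log t^*\Big). \label{EqnMain}
\end{align}
One may take $m=\nu(t^*+1)/(2p^*)$.
Moreover, $R(T)\leq\nu\Tr(DD^\top)$ for all $T\geq1$.
\end{theorem}

\begin{proof}
Every cost has the form $\Tr(D^\top PD)$ with $P\geq0$, so the infimum in (\ref{EqnRegret}) is nonnegative.
Since $P_T\leq\nu I$,
\begin{align*}
R(T)\leq\Tr(D^\top P_TD)\leq\nu\Tr(DD^\top)=\frac{2mp^*}{t^*+1}\Tr(DD^\top).
\end{align*}
For $T\geq t^*$ we have $\log T-\log t^*\geq0$, and (\ref{EqnMain}) follows.
\end{proof}

The notation of \cite{source} does not display the weights that define the comparator or the valid set.
The proof is the same for every choice, since it uses only that the comparator has nonnegative cost.

In \cite{source}, the constant $m$ is tied to the series $\sum_i\|P_{t^*+i}-P_{t^*+i+1}\|$ and is not estimated.
Our value need not be the smallest for a particular run, but it is known in advance and serves for all horizons and all admissible cost sequences.
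For the largest $p^*$ in (\ref{EqnParams}), we have $t^*/p^*\leq8\kappa^6\|B\|^2/\mu$ and $p^*\geq\nu$, so that $m\leq1+4\kappa^8\|B\|^2$.
Once $T\geq e^\nu t^*$, inequality (\ref{EqnMain}) holds for every $m>0$.

A change of units explains why the logarithm can be ignored.
Multiply $Q_t,R_t,\gamma^2,\mu,\nu,\sigma$, and $p^*$ by $s>0$.
This preserves the hypotheses, the gains, and $t^*$, and it multiplies $R(T)$ by $s$.
If (\ref{EqnMain}) holds with an $m$ that does not depend on $s$, then dividing by $s$ and letting $s\to\infty$ removes the logarithms.
For any such $m$, the theorem is therefore equivalent to a bound that is uniform in $T\geq t^*$.

\subsection{Completion of Squares and Invariance}

We now turn to what the update achieves.
Fix $Q,R>0$ and a valid gain $K$, with $P,W,F$ as in Lemma \ref{LemBRL}.
Define
\begin{align*}
H:=R+B^\top\tilde PB,\qquad N:=K-K^+,\qquad G:=N^\top HN,\qquad L:=W^{-1}D^\top P.
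\end{align*}
For any $x,u,w$, put $r:=w-L(Ax+Bu)$.
Then
\begin{align}
|x|_Q^2+|u|_R^2-\gamma^2|w|^2+|Ax+Bu+Dw|_P^2-|x|_P^2=|u+K^+x|_H^2-|Nx|_H^2-|r|_W^2. \label{EqnOneStep}
\end{align}
Indeed, completing the square in $w$ turns the left side into $|x|_Q^2+|u|_R^2+|Ax+Bu|_{\tilde P}^2-|x|_P^2-|r|_W^2$.
The first four terms form a quadratic in $u$ with leading matrix $H$ and minimizer $-K^+x$.
By (\ref{EqnRiccati}), this quadratic vanishes at $u=-Kx$, which gives (\ref{EqnOneStep}).

A \emph{trajectory from $\xi$} is a square-summable solution $(x,u,w)$ of (\ref{EqnSystem}) with $x_0=\xi$.
Summing (\ref{EqnOneStep}) along it gives
\begin{align}
\Phi:=\|z\|^2-\gamma^2\|w\|^2=|\xi|_P^2+\sum_{k\geq0}\big(|u_k+K^+x_k|_H^2-|Nx_k|_H^2-|r_k|_W^2\big). \label{EqnSum}
\end{align}
The following facts are known \cite{basar,zhang}, and each is a quick consequence of this identity.

\begin{proposition}\label{PropSquares}
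For trajectories from $\xi$:
\begin{enumerate}
\item Under $u=-Kx$, the maximum of $\Phi$ is $|\xi|_P^2$.
It is attained on the \emph{worst trajectory}, defined by $r=0$.
\item Under $u=-K^+x$, we have $\Phi\leq|\xi|_P^2-|\xi|_G^2$.
\item The gain $K^+$ is valid for $(Q,R)$, and its Riccati solution is at most $P-G$.
\end{enumerate}
\end{proposition}

\begin{proof}
If $u=-Kx$, the first two squares in the sum (\ref{EqnSum}) cancel.
The choice $r=0$ gives $x_k=F^k\xi$, which is square-summable.
This proves 1).
If $u=-K^+x$, the first square vanishes, and keeping only $-|Nx_0|_H^2$ from the sum proves 2).

Taking $u=-K^+x$ and $w=0$ in (\ref{EqnOneStep}) gives $(A-BK^+)^\top P(A-BK^+)\leq P-Q$, so $A-BK^+$ is stable.
Under $u=-K^+x$ we also have
\begin{align*}
x_{k+1}=Fx_k+(I+DL)BNx_k+Dr_k,\qquad w_k=r_k+L(A-BK^+)x_k.
\end{align*}
Let $\xi=0$.
As $F$ is stable, $\|x\|$ and hence $\|w\|$ are at most a fixed multiple of $\|Nx\|+\|r\|$.
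By (\ref{EqnSum}), $\Phi\leq-\delta\|w\|^2$ for some $\delta>0$ independent of $w$.
Thus $K^+$ is valid.
Applying 1) to $K^+$ and using 2) bounds its Riccati solution.
\end{proof}

Part 3) concerns fixed weights.
Validity after the weights have moved is among the hypotheses of Theorem \ref{ThmMain}.

\subsection{Bounds on Riccati Recursion Updates}

For the rest of this section we keep the hypotheses of Theorem \ref{ThmMain} and add a margin.

\begin{assumption}\label{AssumpMargin}
There is $\theta\in(0,1)$ such that, for every $t$, $\|T^{K_t}_{zw}\|_\infty\leq\theta\gamma$ with the weights $(\bar Q_t,\bar R_t)$.
\end{assumption}

A subscript $t$ on $\Phi$, $G$, or $\|z\|$ refers to the weights and the gain of round $t$.
Let $f_t(\xi,w)$ be the infimum of $\|z\|_t^2$ over all trajectories from $\xi$ with disturbance $w$, and define the lower value
\begin{align*}
V_t(\xi):=\sup_{w\in\ell_2}\big(f_t(\xi,w)-\gamma^2\|w\|^2\big).
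\end{align*}
If $P$ is the Riccati solution of any $K\in\mathcal{K}_t$, then
\begin{align}
0\leq V_t(\xi)\leq|\xi|_P^2. \label{EqnWeak}
\end{align}
The first inequality follows by taking $w=0$.
The second follows by taking $u=-Kx$ in the infimum and using Proposition \ref{PropSquares}.

\begin{lemma}\label{LemSteps}
Let $\Gamma:=\nu/(1-\theta)^2$ and $\Lambda:=\kappa^2\Gamma(\sigma+\Gamma\|B\|^2)/\mu^2$.
For all $t\geq1$ and all $\xi$,
\begin{align}
|\xi|_{P_{t+1}}^2&\leq|\xi|_{P_t}^2-|\xi|_{G_t}^2+\frac{(\sigma-\mu)\Gamma}{\mu(t+1)}|\xi|^2, \label{EqnA}\\
V_{t+1}(\xi)&\geq V_t(\xi)-\frac{\Gamma}{t+1}|\xi|^2, \label{EqnB}\\
|\xi|_{P_t}^2-V_t(\xi)&\leq\Lambda\|G_t\|\,|\xi|^2. \label{EqnC}
\end{align}
\end{lemma}

\begin{proof}
Under $u=-K_tx$, the free response from $\xi$ has $\|z\|_t^2\leq\nu|\xi|^2$ by Proposition \ref{PropSquares}.
Superposition gives $\|z\|_t\leq\sqrt\nu|\xi|+\theta\gamma\|w\|$ for every $w$.
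Since $\Phi_t\geq0$ means $\gamma\|w\|\leq\|z\|_t$, we obtain
\begin{align}
\mu(\|x\|^2+\|u\|^2)\leq\|z\|_t^2\leq\Gamma|\xi|^2\qquad\text{whenever }u=-K_tx\text{ and }\Phi_t\geq0. \label{EqnEnergy}
\end{align}
This applies, in particular, to worst trajectories.

\textbf{A.} \emph{Change in the cost.}
Take the worst trajectory of round $t+1$, on which $\Phi_{t+1}=|\xi|_{P_{t+1}}^2$.
By Proposition \ref{PropSquares}, $\Phi_t\leq|\xi|_{P_t}^2-|\xi|_{G_t}^2$ on the same trajectory.
This remains true in the reset round, because further updates only decrease the Riccati solution.
Now $\bar Q_{t+1}-\bar Q_t=(Q_{t+1}-\bar Q_t)/(t+1)\leq\frac{\sigma-\mu}{t+1}I$, and likewise for $\bar R$.
Hence $\Phi_{t+1}-\Phi_t\leq\frac{\sigma-\mu}{t+1}(\|x\|^2+\|u\|^2)$, and (\ref{EqnEnergy}) in round $t+1$ gives (\ref{EqnA}).

\textbf{B.} \emph{Change in the lower value.}
The supremum defining $V_t(\xi)$ may be restricted to those $w$ with $f_t(\xi,w)\geq\gamma^2\|w\|^2$, a set that contains $w=0$.
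For such $w$, the trajectory with $u=-K_tx$ has $\Phi_t\geq0$, so $f_t(\xi,w)\leq\Gamma|\xi|^2$ by (\ref{EqnEnergy}).
The weights of round $t+1$ are at least $t/(t+1)$ times those of round $t$.
Therefore $f_{t+1}(\xi,w)\geq f_t(\xi,w)-\Gamma|\xi|^2/(t+1)$, which gives (\ref{EqnB}).

\textbf{C.} \emph{Gap between the two.}
We drop the index $t$.
Let $(x,u,w)$ be the worst trajectory from $\xi$, and let $(x+y,u+v,w)$ be any trajectory from $\xi$ with the same disturbance.
Along $(x+sy,u+sv,w)$, the quantity $\Phi$ is a quadratic in $s$.
Read its constant and linear terms from (\ref{EqnSum}), using $u+K^+x=-Nx$ and $r=0$.
Read its quadratic term from the definition of $\Phi$.
At $s=1$ this gives
\begin{align*}
\Phi(x+y,u+v,w)=|\xi|_P^2+\sum_{k\geq0}\big(|y_k|_{\bar Q}^2+|v_k|_{\bar R}^2-2(v_k+Ky_k)^\top HNx_k\big).
\end{align*}
By (\ref{EqnRiccati}), $\mu(I+K^\top K)\leq P\leq\nu I$, so $1+\|K\|^2\leq\kappa^2$.
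With $\rho^2:=|y_k|^2+|v_k|^2$ and $\rho\geq0$, the $k$th summand is then at least
\begin{align*}
\mu\rho^2-2\kappa\rho|HNx_k|\geq-\frac{\kappa^2}{\mu}|HNx_k|^2\geq-\frac{\kappa^2}{\mu}\|H\|\|G\||x_k|^2.
\end{align*}
Summing and using (\ref{EqnEnergy}) yields $V(\xi)\geq|\xi|_P^2-\kappa^2\Gamma\|H\|\|G\||\xi|^2/\mu^2$.

It remains to bound $H$.
Start from the zero state under $u=-Kx$, apply one disturbance $w_0$, and continue along the worst trajectory from $Dw_0$.
Then $|Dw_0|_P^2=\|z\|^2-\gamma^2\sum_{k\geq1}|w_k|^2\leq\theta^2\gamma^2|w_0|^2$ by Assumption \ref{AssumpMargin}.
So $\|P^{1/2}D\|\leq\theta\gamma$, and
\begin{align*}
\tilde P=P^{1/2}\big(I-\gamma^{-2}P^{1/2}DD^\top P^{1/2}\big)^{-1}P^{1/2}\leq\frac{P}{1-\theta^2}\leq\Gamma I.
\end{align*}
Thus $\|H\|\leq\sigma+\Gamma\|B\|^2$, which proves (\ref{EqnC}).
\end{proof}

\subsection{Decay of the Regret}

\begin{theorem}\label{ThmDecay}
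Let the gains be generated by the algorithm of Section \ref{SecProblem}, and suppose that the hypotheses of Theorem \ref{ThmMain} and Assumption \ref{AssumpMargin} hold.
Put $c:=\Lambda\Tr(DD^\top)/\lambda_{\min}(DD^\top)$ and $b:=\sigma\Gamma\Tr(DD^\top)/\mu$.
Then, for all $T\geq1$,
\begin{align*}
R(T)\leq\frac{2bc}{T},\qquad\sum_{t=1}^TR(t)\leq2bc\,(1+\log T).
\end{align*}
\end{theorem}

\begin{proof}
Note that $c\geq1$, since $\Gamma\geq\nu\geq\mu$ and $\sigma>\mu$.
Let $d_t$ be the sum of $|\xi|_{P_t}^2-V_t(\xi)$ over the columns $\xi$ of $D$.
By (\ref{EqnWeak}),
\begin{align*}
0\leq R(t)\leq d_t\leq\nu\Tr(DD^\top)\leq b.
\end{align*}
Since $\lambda_{\min}(DD^\top)\|G_t\|\leq\Tr(G_tDD^\top)$, inequality (\ref{EqnC}) gives $d_t\leq c\Tr(G_tDD^\top)$.
Subtracting (\ref{EqnB}) from (\ref{EqnA}) and summing over the columns, we get
\begin{align*}
d_{t+1}\leq d_t-\Tr(G_tDD^\top)+\frac{b}{t+1}\leq\Big(1-\frac1c\Big)d_t+\frac{b}{t+1}.
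\end{align*}
Hence $(t+1)d_{t+1}\leq(1-1/c)\,td_t+2b$.
As $d_1\leq b$, induction gives $td_t\leq2bc$, and both claims follow.
\end{proof}

\section{Evaluation on a Scalar System}\label{SecExample}

One might hope that the hypotheses of Theorem \ref{ThmMain} alone give a logarithmic bound on the accumulated costs.
They do not, even against a single fixed gain.

\begin{proposition}\label{PropExample}
There is a run of the algorithm that satisfies all hypotheses of Theorem \ref{ThmMain}, a gain $K$ that is valid in every round, and $\delta>0$, such that for all large $T$,
\begin{align*}
\sum_{t=1}^TR(t)\geq\sum_{t=1}^T\big(J_t(K_t)-J_t(K)\big)\geq\delta\sqrt T.
\end{align*}
\end{proposition}

\begin{proof}
Take $A=10/19$, $B=D=\gamma=1$, and $R_t=19$.
Substitute $P=\frac12-\alpha$ and $K=\frac1{38}-\beta$, where $0\leq\beta<\alpha<\frac12$.
Then $W>0$, and $F=(1+2\beta)/(1+2\alpha)$ is stable.
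Equations (\ref{EqnRiccati}) and (\ref{EqnUpdate}) become
\begin{align}
Q=\frac9{38}-2h(\alpha,\beta),\qquad h(\alpha,\beta):=9\beta^2+\frac{(\alpha-\beta)^2}{1+2\alpha},\qquad K^+=\frac1{38}-\frac{\alpha}{10+18\alpha}. \label{EqnScalar}
\end{align}
Let $\mu=1/8$, $\nu=1/2$, and $\sigma=20$.
Then $\kappa=2$, $\epsilon=1/8$, and $t^*$ is an integer.

\textbf{A.} \emph{The run.}
For $t\geq t^*$, define $\alpha_t$ by letting $1000\sqrt t\,\alpha_t$ equal $10$ for even $t$ and $2$ for odd $t$.
For $0\leq t<t^*$, let $\alpha_t:=\alpha_{t^*}$.
For $t\geq1$, put
\begin{align*}
\beta_t:=\frac{\alpha_{t-1}}{10+18\alpha_{t-1}},\qquad h_t:=h(\alpha_t,\beta_t),\qquad Q_t:=\frac9{38}-2\big(th_t-(t-1)h_{t-1}\big),
\end{align*}
with $h_0:=0$.
Since $\alpha_{t-1}\leq5\sqrt2\,\alpha_t$, we have $0<\beta_t<\alpha_t\leq10^{-2}$.
It follows that $0<th_t\leq10t\alpha_t^2\leq10^{-3}$, and so $\mu\leq Q_t<\sigma$.
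Also, $\bar Q_t=\frac9{38}-2h_t$.

By (\ref{EqnScalar}) and Lemma \ref{LemBRL}, the gains $K_t=\frac1{38}-\beta_t$ are valid, have $P_t=\frac12-\alpha_t\leq\nu$, and satisfy $K_{t+1}=K_t^+$.
The reset has no effect, because $K_{t^*}^+=K_{t^*}$.
The gains are S2DA, since $|K_t|\leq2$ and $|A-K_t|=\frac12+\beta_t\leq\frac78$.

\textbf{B.} \emph{The comparator.}
Let $K=1/38$.
As $0<h_t<1/8$, the equation $h(\alpha,0)=h_t$ has a root $\alpha_t'\in(0,\frac12)$, and $\alpha_t'\geq\sqrt{h_t}$.
Thus $K\in\mathcal{K}_t$ and $J_t(K_t)-J_t(K)=\alpha_t'-\alpha_t\geq\sqrt{h_t}-\alpha_t$.
The pair $1000\sqrt t\,(\alpha_t,\beta_t)$ tends to $(10,0.2)$ along even $t$, and to $(2,1)$ along odd $t$.
Therefore,
\begin{align*}
1000\sqrt t\,\big(\sqrt{h_t}-\alpha_t\big)\longrightarrow
\begin{cases}\sqrt{96.4}-10>-0.2,& t\text{ even},\\ \sqrt{10}-2>1,& t\text{ odd}.\end{cases}
\end{align*}
The two limits have a positive sum, and summing over $t\leq T$ proves the claim.
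\end{proof}

In this run, $|P_{t+1}-P_t|$ is of order $t^{-1/2}$.
The $O(1/t)$ increment bound used in \cite{source} thus does depend on the auxiliary assumption made there.
Theorem \ref{ThmMain} applies to the run regardless.

\section{Conclusion}\label{SecConclusion}

We proved the regret theorem of \cite{source} from two facts: the learner's Riccati solution is at most $\nu I$, and every cost is nonnegative.
The resulting bound is explicit and uniform in time.
With a uniform safety margin, we showed separately that the regret decays like $1/T$ and has a logarithmic sum.
Without a margin, that sum can grow like $\sqrt T$.
All of these statements concern the averaged weights used by the recursion.
We have not addressed regret measured by the stage costs incurred along the actual state trajectory.

\end{document}
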